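# SMOOTH STABILITY IN NONLINEAR PROGRAMMING: NONDEGENERACY AND HOMOGENEOUS CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine when constraints $h(x)=0$, $x\in C$, with $C$ closed and convex, are stable, in the sense that every small $C^\infty$ perturbation can be undone locally by a $C^\infty$ change of variables close to the identity. Suppose that $C$ is semialgebraic and that the equations have full rank and leave at least two degrees of freedom in the affine hull of $C$. Then the feasible set is stable exactly when Robinson's nondegeneracy condition holds after an analytic change of coordinates. We also classify the stable minimizers of smooth functions, taken up to additive constants, on an arbitrary closed convex set: they correspond to the homogeneous cones. Every point of the set occurs as a stable minimizer exactly when the set is locally diffeomorphic to the product of a Euclidean space and a symmetric cone.

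## 0. Introduction.

This paper is concerned with the constraints

$$h(x)=0,\qquad x\in C\cap\Omega, \tag{0.1}$$

and with the minimization of a function $f$ subject to them. Here $C\subset\mathbb R^n$ is closed and convex, $\Omega$ is open, and $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ are smooth, which will always mean $C^\infty$. After replacing $\mathbb R^n$ by the affine hull of $C$, we assume that $C$ has interior points. We write $F(h)$ for the feasible set, fix $x_0\in F(h)$, assume that $D:=h'(x_0)$ is surjective, and put $d:=n-m$.

Robinson [16] called $x_0$ nondegenerate if, near $x_0$, the set $C$ is a cylinder along a subspace complementary to $\ker D$. He proved that the feasible sets of all nearby systems are then locally diffeomorphic to one another. For polyhedral $C$ his condition is equivalent to

$$D[\operatorname{lin}T_C(x_0)]=\mathbb R^m, \tag{0.2}$$

where $\operatorname{lin}T_C$ is the largest subspace in the tangent cone. Condition (0.2) later became standard, and the argument extends to cone reducible sets, which are locally diffeomorphic to their tangent cones [2]. All these conditions are sufficient ones. Our question is exactly which feasible sets, and which minimizers, survive perturbation up to a smooth change of variables.

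Section 1 defines this kind of stability. In Section 2 we prove that, for semialgebraic $C$ and $d\ge2$, Robinson's mechanism is the only one: a stable system is nondegenerate in his original sense after an analytic change of coordinates. Thus (0.2) is necessary. It is not sufficient, and over the copositive cone it fails to be so on an open set of systems.

Section 3 brings in the objective. Over any closed convex set, semialgebraic or not, a minimizer is stable exactly when the problem can be written locally as

$$\min\ |u|^2+\langle e,w\rangle\quad\text{subject to } u\in\mathbb R^k,\ w\in K,$$

with $K$ a homogeneous cone and $e$ interior to its dual. We deduce that strict complementarity and quadratic growth guarantee stability throughout $C$ exactly when $C$ is locally modelled on symmetric cones. So stability alone singles out the class of cones used in linear, second-order cone and semidefinite programming.

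For homeomorphisms and finitely many inequalities, stability was characterized by Guddat, Jongen and Rückmann [8] and by Jongen and Weber [13]. There the relevant constraint qualification is that of Mangasarian and Fromovitz. The normal form above with $K$ an orthant is the constrained Morse lemma [12]; see [11] for a recent use of the resulting rigidity.

The model for our results is Mather's theorem on stable mappings [14]. Transversality to tangent vector fields is Damon's criterion for sections of an analytic variety [4], and Bruce and Roberts [3] treat functions on a variety in the same spirit. Ephraim [5] and Hauser and Müller [9] show that families of isomorphic analytic germs are trivial. In those works the equivalences respect the ambient variety or the defining equations. Ours only match real feasible sets, and the main task in Section 2 is to recover the equations. Two devices in our proofs are classical: the exponentiation of derivations, from differential algebra, and the iteration of a contraction, as in [18].

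## 1. Stability.

Convergence of smooth maps will mean uniform convergence of all derivatives on compact sets.

**DEFINITION 1.1:**

The point $x_0$ is a *stable feasible point* if it has an open neighborhood $U$ with the following property. For every sequence $h_j\to h$ there are, for large $j$, diffeomorphisms $\Phi_j$ of $U$ onto open sets such that $\Phi_j\to\mathrm{id}$ and

$$x\in F(h)\iff\Phi_j(x)\in F(h_j)\qquad(x\in U). \tag{1.1}$$

The maps $\Phi_j$ need not preserve $C$, and no rate of convergence or smooth dependence on the perturbation is required. Cutoff functions show that stability is a local property, independent of the choice of smooth coordinates.

Call a smooth vector field $\xi$ *tangent to $C$* if $\xi(x)\in\operatorname{lin}T_C(x)$ at each point of $C$ in its domain. By Nagumo's theorem, this means that its local flow preserves $C$. The values at $x_0$ of the tangent fields defined near $x_0$ form a subspace

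$$E_C(x_0)\subset\operatorname{lin}T_C(x_0).$$

Equality holds if $C$ is $C^\infty$-cone reducible at $x_0$. The next result is Robinson's argument in invariant form.

**PROPOSITION 1.2:**

*Let $\xi_1,\dots,\xi_m$ be tangent to $C$, and suppose their values at $x_0$ span a complement $L$ of $\ker D$. Then there is a local diffeomorphism $\Theta$, with $\Theta(x_0)=x_0$ and $\Theta'(x_0)=I$, that carries the convex cylinder*

$$[C\cap(x_0+\ker D)]+L \tag{1.2}$$

*onto $C$ near $x_0$. It is analytic if the fields are. Moreover, $x_0$ is stable.*

**PROOF:**

For $z\in x_0+\ker D$, let $\Theta(z+\sum\tau_\mu\xi_\mu(x_0))$ be the point reached from $z$ by following $\xi_1$ for time $\tau_1$, then $\xi_2$ for time $\tau_2$, and so on. This map has the stated properties. If $h_j\to h$, then on a fixed neighborhood the equations $h\circ\Theta=0$ and $h_j\circ\Theta=0$ have solutions $\tau=\theta(z)$ and $\tau=\theta_j(z)$, with $\theta_j\to\theta$. In the coordinates $(z,\tau)$, take $\Phi_j(z,\tau)=(z,\tau+\theta_j(z)-\theta(z))$. ∎

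Two examples show what a converse must assume. First let $C=\{(t,p)\mid t\ge|p|\}$ and $h=p$, so that $d=1$. A perturbed feasible set is an arc $\{p=\pi_j(t),\ t\ge t_j\}$ with $\pi_j\to0$ and $t_j\to0$. Hence the origin is stable, although (0.2) fails.

Next let $C=\{(s,t,p)\mid t\ge|s|+(s^2+p^2)^{1/2}\}$ and $h=p$. Again (0.2) fails at the origin. Yet every nearby section $p=\pi(s,t)$ is bounded by two smooth arcs meeting at an angle. This is clear when $\pi(0)\ne0$. When $\pi(0)=0$ it follows by putting $t=|s|\tau$, dividing by $|s|$, and solving for $\tau$ on each side of $s=0$. All these sections are therefore locally diffeomorphic, but the angle jumps as the section leaves the origin. So the requirement $\Phi_j\to\mathrm{id}$ matters.

We now fix some notation. Take $x_0=0$ and write $x=(y,p)\in\mathbb R^d\times\mathbb R^m$, with $\ker D=\{p=0\}$. If $h_j\to h$, the zero sets of $h$ and $h_j$ near $0$ are graphs over $y$, parametrized by maps $\iota$ and $\iota_j\to\iota$. Put $F=\iota^{-1}(C)$ and $F_j=\iota_j^{-1}(C)$. If the origin is stable, let $\varphi_j$ be the $y$-component of $\Phi_j\circ\iota$. On a fixed neighborhood of $0\in\mathbb R^d$ we then have

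$$\varphi_j\to\mathrm{id},\qquad y\in F\iff\varphi_j(y)\in F_j. \tag{1.3}$$

For the backward implication, note that by (1.1) each point of $F_j$ near $0$ is the image of a point of $F$, and that $\varphi_j$ is injective for large $j$.

Call a vector $e$ *inward* for a set $A$ at $a$ if $a'+\tau e'\in A$ for all $a'\in A$ near $a$, all $e'$ near $e$, and all small $\tau>0$. This notion is invariant under diffeomorphisms. The inward vectors of $C$ at $x$ form the interior of $T_C(x)$.

**PROPOSITION 1.3:**

*If $C$ is semialgebraic, $d\ge1$, and $x_0$ is stable, then $\ker D$ meets $\operatorname{int}T_C(x_0)$.*

**PROOF:**

Partition $C$ into finitely many smooth manifolds. By Sard's theorem there are $b_j\to0$ that are regular values of $h$ on each of them. The tangent spaces of these manifolds lie in $\operatorname{lin}T_C$, so $h-b_j$ satisfies (0.2) at all its feasible points. At such a point any interior vector of $T_C$ can be moved into $\ker h'$ by adding an element of $\operatorname{lin}T_C$. Hence $F_j$ has inward vectors at each point, and by (1.3) the set $F$ has an inward vector $e\ne0$ at $0$.

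Suppose $(e,0)\notin\operatorname{int}T_C(0)$. Since $T_C(0)$ is convex and contains $(e',0)$ for all $e'$ near $e$, there are $p_j\to0$ with $(e,p_j)\notin T_C(0)$. Adding small linear maps to $h$, we obtain a new sequence $h_j\to h$ with $h_j(0)=0$ and $h_j'(0)(e,p_j)=0$. Put $a_j=\varphi_j^{-1}(0)$ and $e_j=\varphi_j'(a_j)^{-1}e$. Then $a_j\in F$, $a_j\to0$ and $e_j\to e$. For large $j$ and small $\tau\ge0$ the curve $\iota_j(\varphi_j(a_j+\tau e_j))$ therefore lies in $C$. It leaves the origin with velocity $(e,p_j)$, a contradiction. ∎

## 2. Local structure at a stable feasible point.

**THEOREM 2.1:**

*Let $C$ be semialgebraic and let $d\ge2$. The following are equivalent:*

*a. $x_0$ is a stable feasible point.*

*b. $D[E_C(x_0)]=\mathbb R^m$.*

*c. For some complement $L$ of $\ker D$, an analytic local diffeomorphism $\Theta$ with $\Theta(x_0)=x_0$ and $\Theta'(x_0)=I$ carries the cylinder (1.2) onto $C$ near $x_0$.*

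Statement (c) says that the system $h\circ\Theta=0$ over the cylinder is nondegenerate in the sense of [16, Def. 1.1]. Note that $h$ is only assumed smooth.

We use standard facts about semialgebraic sets [1] and power series [17]. The rings of real analytic germs and of formal series are factorial, and the second is faithfully flat over the first. A prime analytic germ remains prime as a formal series, and a square-free polynomial remains square-free. In statements about divisibility we identify a smooth function with its Taylor series, and $\approx$ denotes equality up to a unit.

A series has *$t$-order* $\nu$ if its restriction to the $t$-axis vanishes to order exactly $\nu$. It is then a unit times a unique Weierstrass polynomial of degree $\nu$ in $t$. Limits of series are taken coefficient by coefficient. For fixed $\nu$, both the passage to the Weierstrass polynomial and division with remainder are continuous.

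The following lemma is proved in the appendix.

**LEMMA 2.2:**

*Let $N\ge2$, and let $G\subset\mathbb R^N$ be semialgebraic, of dimension $N-1$ in every neighborhood of $x$. If a prime analytic germ $w$ at $x$ vanishes on $G$, then $w$ divides every smooth function that vanishes on $G$ near $x$.*

By a *hypersurface* in $\mathbb R^N$ we mean a semialgebraic topological manifold $Y$ of dimension $N-1$. Let $P$ be a nonzero square-free polynomial vanishing on $Y$. Then $Y^\circ=Y\cap\{\nabla P\ne0\}$ is an analytic manifold, open and dense in $Y$. In a small ball about $x\in Y$ it has finitely many components, each with $x$ in its closure. We call them the *sheets* of $Y$ at $x$.

On each sheet, one prime analytic factor of $P$ at $x$ vanishes identically and the others have no zeros. The product of the distinct factors that vanish on some sheet is the *local equation* of $Y$ at $x$. It vanishes on $Y$ near $x$, and by Lemma 2.2 it divides every smooth function that does so.

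From now on $C$ is semialgebraic, $B$ is its boundary, and $P$ is a nonzero square-free polynomial vanishing on $B$. For a series $W$ in variables $(\eta,\zeta)\in\mathbb R^d\times\mathbb R^m$, let $J(W)$ be the ideal generated by $W$ and its derivatives with respect to $\eta$. We say that $W$ is *trivial* if

$$\partial W/\partial\zeta_\mu\in J(W),\qquad\mu=1,\dots,m.$$

Multiplication by a unit changes neither $J(W)$ nor this property.

**LEMMA 2.3:**

*Suppose the local equation $W$ of $B$ at $x$ is trivial in smooth coordinates $(\eta,\zeta)$ centered at $x$. Then there are analytic fields $\xi_1,\dots,\xi_m$, tangent to $C$ near $x$, such that the vectors $\zeta'(x)\xi_\mu(x)$ form a basis of $\mathbb R^m$. Their flows multiply each prime factor of $W$ by a nonvanishing function.*

**PROOF:**

Triviality gives formal fields $\xi_\mu$ with the required values and with $\xi_\mu W\in(W)$. In the original coordinates, each is a linear relation among the analytic germs $W,\partial_1W,\dots,\partial_nW$. By flatness it is a formal combination of analytic relations. Replacing the coefficients of this combination by their constant terms gives an analytic field with the same value at $x$ and with $\xi_\mu W\in(W)$.

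Since $W$ is square-free, $\xi_\mu w\in(w)$ for each prime factor $w$. This proves the last assertion. In particular, a trajectory that starts in $\{W\ne0\}$ never meets $B$. Since $C$ is locally the closure of $\operatorname{int}C\cap\{W\neq0\}$, the flows preserve $C$. ∎

The next lemma deals with generic right-hand sides.

**LEMMA 2.4:**

*Let $d\ge2$, let $g:\mathbb R^n\to\mathbb R^m$ be polynomial, and let $q_1,\dots,q_l$ be pairwise nonassociate prime formal series in $d$ variables. For almost every $b\in\mathbb R^m$ the following holds.*

*Let $\bar x=(\bar y,\bar p)\in B$ satisfy $g(\bar x)=b$, with $g_p(\bar x)$ invertible, and use the coordinates $(\eta,\zeta)=(y-\bar y,\,g-b)$. Suppose that near $\bar x$ the set $B\cap\{\zeta=0\}$ is a hypersurface in $\eta$-space whose local equation is $\approx\prod q_i\circ\psi$, for a formal change of coordinates $\psi$. Then there is a formal map $\Psi(\eta,\zeta)$, with $\Psi(\eta,0)=\psi(\eta)$, such that:*

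*i) the local equation of $B$ at $\bar x$ is $\approx\prod q_i\circ\Psi$, and these factors are prime;*

*ii) if a series $R$ divides $P$, and $q_i\circ\psi$ divides $R(\eta,0)$, then $q_i\circ\Psi$ divides $R$.*

**PROOF:**

Let $\Bbbk$ be the countable field generated by the coefficients of $P$, $g$ and the $q_i$. For almost every $b$, the coordinates of $b$ are algebraically independent over $\Bbbk$. By Hardt's theorem [1, Th. 9.3.2] we may also assume that $g$ is topologically trivial on the pair $(B,B^\circ)$ over a neighborhood of $b$.

Extend the coordinates of $b$ to a transcendence basis of $\mathbb R$ over $\Bbbk$. The partial derivatives with respect to $b_1,\dots,b_m$ extend to commuting derivations $\delta_1,\dots,\delta_m$ of $\mathbb R$. The formula

$$\theta(a)=\sum_\alpha(\delta^\alpha a)\,\zeta^\alpha/\alpha!$$

defines a ring homomorphism $\mathbb R\to\mathbb R[[\zeta]]$ that fixes $\Bbbk$ and sends $b$ to $b+\zeta$. Let $\theta$ act on the coefficients of series in $\eta$. Put $c(\zeta)=\theta(\bar y)-\bar y$, and define a ring homomorphism $v\mapsto v^\sharp$ from $\mathbb R[[\eta]]$ to $\mathbb R[[\eta,\zeta]]$ by

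$$v^\sharp(\eta,\zeta)=(\theta v)(\eta-c(\zeta),\zeta).$$

Then $v^\sharp(\eta,0)=v(\eta)$. Since the $q_i$ have coefficients in $\Bbbk$, we have $(q_i\circ\psi)^\sharp=q_i\circ\Psi$ with $\Psi:=\psi^\sharp$.

Let $\pi(\eta,\zeta)$ be the series with constant term $\bar p$ that solves $g(\bar y+\eta,\pi)=b+\zeta$. Apply $\sharp$ to the identity $g(\bar y+\eta,\pi(\eta,0))=b$. Since $(\bar y+\eta)^\sharp=\bar y+\eta$ and $b^\sharp=b+\zeta$, uniqueness of the solution gives $\pi(\cdot,0)^\sharp=\pi$. Consequently, with $P$ expressed in the coordinates $(\eta,\zeta)$,

$$P(\cdot,0)^\sharp=P.$$

If $v$ is prime then so is $v^\sharp$, because a factorization of $v^\sharp$ into nonunits restricts to one of $v$. Thus $\sharp$ carries the prime factorization of $P(\cdot,0)$ to that of $P$. As $P$ is square-free, so is $P(\cdot,0)$, and restriction to $\zeta=0$ is a bijection between their prime factors. This proves (ii).

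Let $W$ be the local equation of $B$ at $\bar x$. Since $W(\cdot,0)$ vanishes on the section, (ii) shows that each $q_i\circ\Psi$ divides $W$. Conversely, let $w$ be a prime factor of $W$, vanishing on a sheet $G$. Hardt's trivialization joins each point of $G$ close to $\bar x$ to the set $\{\zeta=0\}$ by a path in $B^\circ$ that stays close to $\bar x$. So $G$ meets the section in a relatively open set accumulating at $\bar x$. By Lemma 2.2, the prime $w(\cdot,0)$ divides the local equation of the section. Hence $w\approx q_i\circ\Psi$ for some $i$, which proves (i). ∎

**PROOF OF THEOREM 2.1:**

Constant fields with values in $L$ are tangent to the cylinder, so (c) implies (b). Proposition 1.2 shows that (b) implies (a).

Assume (a). Statement (c) is obvious at an interior point, so let $x_0=0\in B$. Let $W=P_1\cdots P_r$ be the local equation of $B$ at $0$, factored into primes. By Lemma 2.3 and Proposition 1.2, it is enough to prove that $W$ is trivial in the coordinates $(\eta,\zeta)=(y,h)$. We shall exhibit $W$ as a limit of trivial series.

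*Step 1: equations for the unperturbed section.* For a sequence $h_j\to h$ put $X=\iota^{-1}(B)$ and $X_j=\iota_j^{-1}(B)$. Proposition 1.3 supplies a common inward vector for $F$ and the $F_j$ on a fixed neighborhood of $0$. There $X$ and $X_j$ are Lipschitz graphs, and they are the boundaries of $F$ and $F_j$. By (1.3), $\varphi_j$ carries $X$ onto $X_j$ locally.

If $h_j$ is polynomial, then $X_j$ is a hypersurface. Polynomials are dense in $C^\infty(\Omega)$. So we may choose one such $X_j$ and pull back its sheets and the prime factors of its local equation at $\varphi_j(0)$. On an arbitrarily small neighborhood of $0$ this gives:

- smooth functions $q_1,\dots,q_l$, with pairwise nonassociate prime Taylor series, whose product $Q$ vanishes on $X$ and divides every smooth function vanishing on $X$;
- finitely many connected smooth manifolds of dimension $d-1$, the sheets of $X$, which are open in $X$ and have dense union.

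For each sheet there is a $q_i$ that divides every smooth function vanishing on that sheet.

Let $\nu_i$ be the order of $q_i$ at $0$. After a linear change we write $y=(s,t)\in\mathbb R^{d-1}\times\mathbb R$, where each $q_i$ has $t$-order $\nu_i$. We also write $(s,t)$ for the components of $\eta$.

*Step 2: generic sections.* Choose polynomials $g_j\to h$, and then $b_j\to0$ for which Lemma 2.4 applies to $g_j$ and the $q_i$. Apply stability to $h_j=g_j-b_j$, and put $y_j=\varphi_j(0)$ and $x_j=\iota_j(y_j)$. At $x_j$ use the coordinates $(\eta,\zeta)=(y-y_j,h_j)$. These converge to the coordinates $(y,h)$.

The local equation of $X_j$ at $y_j$ is $\approx Q\circ\varphi_j^{-1}$. By Lemma 2.4, the local equation of $B$ at $x_j$ is $\approx Q\circ\Psi_j$, where $\Psi_j(\cdot,0)$ is the Taylor series of $\varphi_j^{-1}$ at $y_j$. For large $j$ the series $q_i\circ\Psi_j$ has $t$-order $\nu_i$. Let $w_{ij}(s,t,\zeta)$ be its Weierstrass polynomial, and put $W_j=\prod_iw_{ij}$. By the chain rule $W_j$ is trivial, so Lemma 2.3 supplies tangent fields at $x_j$.

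*Step 3: each coefficient of $w_{ij}$ is bounded in $j$.* Call an $m\times(d-1)$ matrix $A$ admissible for $j$ if the manifold $\zeta=As$ is transversal to the span of those fields at $x_j$. Admissible matrices are dense. For such $A$, following the flows identifies $\{\zeta=0\}$ with $\{\zeta=As\}$ near $x_j$, preserves $B$, and multiplies each $w_{ij}$ by a unit. Hence the Weierstrass polynomials $w_{ij}(s,t,As)$ are prime, and their product is the local equation of $B\cap\{\zeta=As\}$, up to a unit.

Let $H_j(s,\zeta)$ be the homogeneous part of a fixed degree in the coefficient of a fixed power of $t$ in $w_{ij}$, and suppose $H_j$ is unbounded. Because $d\ge2$, the set $\{(s,As)\mid|s|\le1,\ \|A\|\le\varepsilon\}$ has interior points for every $\varepsilon>0$. So along a subsequence there are admissible $A_j\to0$ for which the polynomials $H_j(s,A_js)$ are unbounded.

The equations $\zeta-A_js=0$ are again perturbations converging to $h$. Let $\tilde\varphi_j$ be the corresponding maps (1.3), and let $\tilde q_{ij}$ be the Taylor series of $q_i\circ\tilde\varphi_j^{-1}$ at $y_j$. Then $\tilde q_{ij}\to q_i$, so $\tilde q_{ij}$ has $t$-order at most $\nu_i$ for large $j$. Since $Q\circ\tilde\varphi_j^{-1}$ vanishes on the tilted section,

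$$\prod_iw_{ij}(s,t,A_js)\quad\text{divides}\quad\prod_i\tilde q_{ij}.$$

The left side has $t$-order $\sum\nu_i$. Therefore the quotient is a unit, and $\tilde q_{ij}$ has $t$-order exactly $\nu_i$. Thus a product of $l$ primes is associate to a product of $l$ nonunits. It follows that, up to order, the $w_{ij}(s,t,A_js)$ are the Weierstrass polynomials of the $\tilde q_{ij}$. These converge, which contradicts the choice of $A_j$.

Passing to a subsequence, we obtain limits $w_{ij}\to w_i$. Each $w_i$ is a Weierstrass polynomial of degree $\nu_i$, and $w_i(\cdot,0)\approx q_i$. Put $W_\infty=\prod w_i$. Since $W$ vanishes on $B$ near $x_j$, it is divisible there by $W_j$. By continuity of division, $W_\infty$ divides $W$ at $0$.

*Step 4: $W\approx W_\infty$.* We must show that no factor $P_a$ is lost in the limit. Let $G_a$ be the union of the sheets of $B$ at $0$ on which $P_a$ vanishes. These sets are open in $B$, their union is dense in $B$ near $0$, and $P_a$ has no zeros on $G_{a'}$ for $a'\ne a$.

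Let $Y$ be a sheet of $X$. For any polynomial sequence $\tilde h_j\to h$, write $Y_j=\tilde\iota_j(\tilde\varphi_j(Y))$. This is a connected smooth manifold that is open in a semialgebraic set, so it is analytic [1, Prop. 8.1.8]. Hence:

$$\text{if }P_a\text{ vanishes on a nonempty open subset of }Y_j,\text{ it vanishes on }Y_j. \tag{2.1}$$

We claim that $\iota(Y)$ meets the closure of only one $G_a$. Each point of $\iota(Y)$ lies in some such closure, and $Y$ has more than one point because $d\ge2$. If the claim failed, there would thus be distinct points $z,z'\in\iota(Y)$, indices $a\ne a'$, and sequences $G_a\ni z_j\to z$ and $G_{a'}\ni z_j'\to z'$. By adding small affine maps to polynomial approximations of $h$, we obtain $\tilde h_j\to h$ vanishing at $z_j$ and $z_j'$. Since $Y$ is open in $X$, both points lie in $Y_j$ for large $j$. Then (2.1) gives $P_a(z_j')=0$, which is false.

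Denote the unique index by $a(Y)$. The function $P_{a(Y)}$ vanishes on $B$ near $\iota(Y)$. By (2.1) it therefore vanishes on $Y_j$ for large $j$, for every polynomial sequence.

Every index $a$ has the form $a(Y)$. To see this, take $G_a\ni z_j\to0$ and polynomials $\tilde h_j\to h$ vanishing at $z_j$. The sheets are dense in $X$, so for large $j$ some $Y_j$ meets $G_a$. As $P_{a(Y)}$ vanishes on $Y_j$, we get $a=a(Y)$.

Now return to the sequence of Step 2, and let $a=a(Y)$. The smooth function $P_a\circ\iota_j\circ\varphi_j$ vanishes on $Y$, so it is divisible by some $q_i$, with $i$ independent of $j$. Since $P_a$ divides $P$ on a neighborhood of $0$, Lemma 2.4(ii) shows that $w_{ij}$ divides $P_a$ at $x_j$. In the limit the nonunit $w_i$ divides the prime $P_a$. Thus every $P_a$ divides $W_\infty$, and $W\approx W_\infty$.

*Step 5: $W_\infty$ is trivial.* Let $\mathfrak m$ denote the maximal ideal, and let $J_0\subset\mathbb R[[\eta]]$ be generated by $Q$ and its first derivatives. Put $r_N=\dim(J_0+\mathfrak m^N)/\mathfrak m^N$. The automorphism given by $(\eta,\zeta)\mapsto(\Psi_j,\zeta)$ carries $J_0\mathbb R[[\eta,\zeta]]$ to $J(W_j)$. Hence

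$$\dim\,(J(W_j)+\mathfrak m^N)/\mathfrak m^N=\sum_{|\alpha|<N}r_{N-|\alpha|}. \tag{2.2}$$

The corresponding dimension for $W_\infty$ is at least as large. Indeed, $J(W_\infty)$ restricts to $J_0$ at $\zeta=0$. For each $\alpha$, choose $r_{N-|\alpha|}$ of its elements whose restrictions are independent modulo $\mathfrak m^{N-|\alpha|}$, and multiply them by $\zeta^\alpha$. All these products are independent modulo $\mathfrak m^N$, as one sees from the terms of lowest degree in $\zeta$ in a linear relation.

The spaces in (2.2) are the ranges of linear maps between fixed finite-dimensional spaces, and these maps converge to the corresponding map for $W_\infty$. Since the rank does not drop in the limit, the ranges converge. Triviality of $W_j$ now gives $\partial W_\infty/\partial\zeta_\mu\in J(W_\infty)+\mathfrak m^N$ for every $N$. By Krull's intersection theorem $W_\infty$ is trivial, and so is $W$. ∎

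Under the hypotheses of the theorem, then, stability depends on $h$ only through $h'(x_0)$. The inclusion $E_C\subset\operatorname{lin}T_C$ gives the following consequence.

**COROLLARY 2.5:**

*Let $C$ be semialgebraic and $d\ge2$. Every stable feasible point satisfies (0.2). If $C$ is $C^\infty$-cone reducible at $x_0$, then (0.2) is equivalent to stability. This applies to all products of polyhedra, second-order cones and positive semidefinite cones.*

Without reducibility, (0.2) does not suffice, even generically. Let $C$ be the cone of copositive $5\times5$ matrices. Let $\mathcal M$ be the nine-dimensional manifold of positive semidefinite matrices $S$ of rank two for which $\ker S\cap\mathbb R^5_+$ is a cone over a pentagon. The normal cone $N_C(S)$ is generated by the matrices $-zz^T$ with $z\in\ker S\cap\mathbb R^5_+$. It follows that $\operatorname{lin}T_C(S)$ is the tangent space of $\mathcal M$.

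The flow of a tangent field therefore preserves $\mathcal M$ and induces linear isomorphisms of these normal cones. Their extreme rays are Zariski dense in a Veronese surface, so the isomorphisms come from projective equivalences of the pentagons. The two projective invariants of a pentagon define a submersion on $\mathcal M$, and hence $\dim E_C(S)\le7$. Now let $m=8$, and let $h$ vanish at a point of $\mathcal M$ where $h|\mathcal M$ is a submersion. Then every system near $h$ has a feasible point that satisfies (0.2) and, by Theorem 2.1, is not stable.

## 3. Application to local minimizers.

We now perturb the objective as well. Unless stated otherwise, $C$ is no longer assumed semialgebraic.

**DEFINITION 3.1:**

A local minimizer $x_0$ of $f$ on $F(h)$ is *stable* if it has an open neighborhood $U$ with the following property. For all sequences $f_j\to f$ and $h_j\to h$ there are, for large $j$, maps $\Phi_j$ as in Definition 1.1 and constants $c_j$ such that $f_j\circ\Phi_j=f+c_j$ on $F(h)\cap U$. When $m=0$ we speak of a stable minimizer on $C$.

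A pointed closed convex cone $K\subset\mathbb R^c$ with interior points is *homogeneous* if its linear automorphisms act transitively on its interior. Its dual $K^*$ is then homogeneous too [19]. It is *symmetric* if it is also self-dual for some inner product. We allow $c=0$. The sufficiency part of our classification is a Morse lemma.

**PROPOSITION 3.2:**

*Let $K$ be homogeneous and let $f(u,w)$ be smooth near the origin of $\mathbb R^k\times\mathbb R^c$. Suppose that $f_u(0)=0$, that $f_{uu}(0)$ is positive definite, and that $e:=f_w(0)\in\operatorname{int}K^*$. Then a local change of coordinates preserving $\mathbb R^k\times K$ brings $f$ to the form $f(0)+|u|^2+\langle e,w\rangle$, and the origin is a stable minimizer on $\mathbb R^k\times K$.*

**PROOF:**

By homogeneity of $K^*$ there are automorphisms $\gamma(\ell)$ of $K$, depending smoothly on $\ell$ near $e$, with $\gamma(e)=I$ and $\gamma(\ell)^Te=\ell$. For $\tilde f$ near $f$, let $\bar u$ be the minimizer of $\tilde f(\cdot,0)$ near $0$. Taylor's formula with integral remainder gives

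$$\tilde f(u,w)=\tilde f(\bar u,0)+\langle H(u)(u-\bar u),u-\bar u\rangle+\langle\ell(u,w),w\rangle,$$

with $H$ positive definite and $\ell$ near $e$. The map

$$\Xi_{\tilde f}(u,w)=\big(H(u)^{1/2}(u-\bar u),\ \gamma(\ell(u,w))\,w\big)$$

preserves $\mathbb R^k\times K$ and its complement, and puts $\tilde f$ in the required form up to a constant. It depends continuously on $\tilde f$, and $\Xi_f$ is a local diffeomorphism fixing $0$. For $f_j\to f$, take $\Phi_j=\Xi_{f_j}^{-1}\circ\Xi_f$. ∎

For the converse we need the following result, due to Repovš, Skopenkov and Ščepin [15] in class $C^1$ and to Wilkinson [21, Th. B] in the higher classes. *Let $\Gamma$ be a locally compact subset of a Euclidean space. If any point of $\Gamma$ can be sent to any other by a smooth local diffeomorphism of the ambient space that locally carries $\Gamma$ onto $\Gamma$, then $\Gamma$ is a smooth submanifold.*

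**THEOREM 3.3:**

*Let $C$ be any closed convex set with interior points, and let $x_0$ be a local minimizer of a smooth function $f$ on $C$. Then $x_0$ is stable if and only if there are smooth local coordinates $(u,w)$, centered at $x_0$, in which*

$$C=\mathbb R^k\times K,\qquad f=f(x_0)+|u|^2+\langle e,w\rangle,$$

*where $K$ is a homogeneous cone and $e\in\operatorname{int}K^*$.*

**PROOF:**

Sufficiency is Proposition 3.2. Assume stability, with $x_0=0$ and $f(0)=0$. Put $N=N_C(0)$, $v=-\nabla f(0)\in N$, and $c=\dim N$.

*Step 1: growth and homogeneity.* The functions $f_j=f+|x|^2/j$ have $0$ as their only minimizer on $C$ in a fixed neighborhood. For large $j$ we must therefore have $\Phi_j(0)=0$ and $f=f_j\circ\Phi_j$ on $C$ near $0$. After shrinking $U$ this yields, for some $\kappa>0$,

$$f(x)\ge\kappa|x|^2\qquad(x\in C\cap U). \tag{3.1}$$

If $c=0$ we are done, by Proposition 3.2. So let $c>0$.

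For small $a\in\mathbb R^n$ put $f_a=f-\langle a,\cdot\rangle$. Stability gives maps $\Phi_a$ that preserve $C$, tend to the identity as $a\to0$, and make $f_a\circ\Phi_a-f$ constant on $C\cap U$. The point $x(a)=\Phi_a(0)$ is the unique minimizer of $f_a$ on the part of $C$ in a fixed closed ball, so it depends continuously on $a$. Since $C$ is the closure of its interior, we may differentiate to obtain

$$\Phi_a'(0)^T\,[a-\nabla f(x(a))]=v. \tag{3.2}$$

If $a\in\operatorname{ri}N$, then $f_a\ge f$ on $C$, so $x(a)=0$. By (3.2), an automorphism of $N$ sends $v+a\in\operatorname{ri}N$ to $v$. Hence $v\in\operatorname{ri}N$.

It follows that there is a constant $\beta$ with $|\langle a,x\rangle|\le-\beta|a|\langle v,x\rangle$ for $a\in\operatorname{span}N$ and $x\in C$. By (3.1), the quantity $-\langle v,x\rangle=f(x)+O(|x|^2)$ is at most a constant times $f(x)$ on $C$ near $0$. Therefore $x(a)=0$ for all small $a\in\operatorname{span}N$.

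Now (3.2) shows that the orbit of $v$ under the automorphisms of $N$ contains a neighborhood of $v$ in $\operatorname{ri}N$. These automorphisms are isometries of the Thompson metric. So the orbit contains a ball of fixed radius about each of its points, and is both open and closed in $\operatorname{ri}N$. Thus $N$ is homogeneous in its span. Consequently $T_C(0)=\mathbb R^k\times K$ with $K$ homogeneous and $k=n-c$, and $\nabla f(0)=(0,e)$ with $e\in\operatorname{int}K^*$.

*Step 2: the minimizers form a smooth manifold.* The graph of $N_C$ is homeomorphic to $\mathbb R^n$ under $(x,z)\mapsto x+z$. The map

$$a\mapsto\big(x(a),\,a-\nabla f(x(a))\big)$$

is a continuous injection of a small open ball into this graph. By invariance of domain its image $\Gamma$ is open in the graph.

A local diffeomorphism $\Phi$ preserving $C$ has a lift $(x,z)\mapsto(\Phi(x),\Phi'(x)^{-T}z)$, which preserves the graph of $N_C$. By (3.2), the lifts of the $\Phi_a$ send $(0,v)$ to every point of $\Gamma$. The result quoted above shows that $\Gamma$ is a smooth $n$-manifold.

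The lifts respect the projection $(x,z)\mapsto x$, so this projection has constant rank on $\Gamma$. Its fiber over $0$ has dimension $c$. After shrinking $\Gamma$, it is a submersion onto a smooth $k$-manifold $M\subset C$. The tangent space of $M$ at $0$ lies in $\operatorname{lin}T_C(0)$, and therefore equals $\mathbb R^k\times\{0\}$. By a change of coordinates with derivative $I$ at $0$, we arrange that $M=\{w=0\}$.

In these coordinates the following holds. If $u_j\to0$, $\rho_j\downarrow0$ and $z_j\to z$, then for large $j$

$$(u_j,\rho_jz_j)\in C\ \text{ if } z\in\operatorname{int}K,\qquad(u_j,\rho_jz_j)\notin C\ \text{ if } z\notin K. \tag{3.3}$$

Indeed, since a submersion is open, $(u_j,0)=x(a_j)$ for some $a_j\to0$. As $\Phi_{a_j}\to\mathrm{id}$, we have $\rho_j^{-1}\Phi_{a_j}^{-1}(u_j,\rho_jz_j)\to(0,z)$. This vector is inward at $0$ in the first case, and is not tangent in the second.

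*Step 3: a contraction.* Apply stability to $f/\lambda$, with $\lambda<1$ close to $1$. We obtain a local diffeomorphism $\Phi$ that fixes $0$, preserves $C$, and satisfies $f\circ\Phi=\lambda f$ on $C$. Its lift sends $(0,v)$ to $(0,v/\lambda)\in\Gamma$, so $\Phi$ preserves $M$ near $0$. Thus $\Phi'(0)$ is block triangular, with diagonal blocks $A$ on $\mathbb R^k$ and $G$ on $\mathbb R^c$.

The Hessian $H$ of $f|M$ at $0$ is positive definite by (3.1), and $A^THA=\lambda H$. Also $GK=K$ and $G^Te=\lambda e$. So $G/\lambda$ preserves the convex body $\{w\in K\mid\langle e,w\rangle\le1\}$, and therefore lies in a compact group.

All eigenvalues of $\Phi'(0)$ thus have modulus $\sqrt\lambda$ or $\lambda$. On a small ball for a suitable norm we have $\sup\|\Phi'\|<1$. The chain rule, with induction on $r$, then shows that the iterates $\Phi^j$ tend to zero there geometrically in every $C^r$ norm.

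*Step 4: straightening $C$.* Since $\Phi$ preserves $M$, its $w$-component can be written as $G(I+R(x))w$, where $R$ is a smooth matrix function with $R(0)=0$. For $x=(u,w)$ write $\Phi^j(x)=(u_j,w_j)$. Then $G^{-j}w_j=\Pi_j(x)w$, where

$$\Pi_0=I,\qquad\Pi_{j+1}=\big[I+G^{-j}(R\circ\Phi^j)G^j\big]\Pi_j.$$

Conjugation by $G^j$ is bounded uniformly in $j$, and $R\circ\Phi^j\to0$ geometrically in every $C^r$ norm. Hence $\Pi_j$ converges to a smooth matrix function $\Pi$ with $\Pi(0)=I$. Put $\omega(x)=\Pi(x)w$, so that $(u,\omega)$ are smooth coordinates near $0$.

Along some subsequence $(G/\lambda)^j\to I$, and along it $\lambda^{-j}w_j\to\omega(x)$. Moreover $x\in C$ if and only if $(u_j,w_j)\in C$. By (3.3), $x\in C$ when $\omega(x)\in\operatorname{int}K$, and $x\notin C$ when $\omega(x)\notin K$. As $C$ is closed, $C=\{\omega\in K\}$ near $0$. Proposition 3.2 now gives the stated form of $f$. ∎

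Combining the two theorems, we can list the stable programs.

**COROLLARY 3.4:**

*Let $C$ be semialgebraic and $d\ge2$. A local minimizer $x_0$ of $f$ on $F(h)$ is stable if and only if there are smooth local coordinates $(u,w,p)$, centered at $x_0$, in which*

$$C=\mathbb R^k\times K\times\mathbb R^m,\qquad h=p,\qquad f(u,w,0)=f(x_0)+|u|^2+\langle e,w\rangle,$$

*where $K$ is a homogeneous cone and $e\in\operatorname{int}K^*$.*

**PROOF:**

If $x_0$ is stable, Theorem 2.1 gives coordinates in which $C=\Lambda\times\mathbb R^m$, with $\Lambda\subset\mathbb R^d$ convex. We may take $h$ as the second group of coordinates. When $f$ alone is perturbed, the maps $\varphi_j$ of (1.3) show that $x_0$ is a stable minimizer of $f(\cdot,0)$ on $\Lambda$, and Theorem 3.3 applies. Conversely, in the stated coordinates we first remove a perturbation of $h$ by the shear in Proposition 1.2, and then apply Proposition 3.2. ∎

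A polyhedral homogeneous cone is an orthant, up to a linear map. The apex of the square pyramid, which Robinson used to show that (0.1) has more nondegenerate points than the usual inequality format [16, §1], is therefore not a stable minimizer of any smooth objective.

Finally, we ask over which sets the classical sufficient conditions always give stability. We need one more lemma, also proved in the appendix.

**LEMMA 3.5:**

*Let $K$ be a homogeneous cone. Suppose that on every tangent cone $T$ of $K$, including $K$ itself, the function $x\mapsto\dim N_T(x)$ is upper semicontinuous. Then $K$ is symmetric.*

**THEOREM 3.6:**

*For a closed convex set $C$ with interior points, the following are equivalent:*

*a. Whenever a smooth function $f$ has a local minimizer $x$ on $C$ with quadratic growth and with $-\nabla f(x)\in\operatorname{ri}N_C(x)$, that minimizer is stable.*

*b. Every point of $C$ is a stable minimizer of some smooth function.*

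*c. At every point of $C$ there are centered smooth coordinates in which $C=\mathbb R^k\times K$, with $K$ a symmetric cone.*

*If $C$ is itself a pointed cone, these conditions hold if and only if $C$ is symmetric.*

**PROOF:**

For $x\in C$ and $v\in\operatorname{ri}N_C(x)$, the function $|\cdot-x-v|^2$ satisfies the conditions in (a) at $x$. So (a) implies (b). Proposition 3.2 shows that (c) implies (a).

Assume (b). By Theorem 3.3, $C$ is diffeomorphic near each point $x$ to $T_C(x)=\mathbb R^k\times K$, with $K$ homogeneous. The normal cones of a cone are largest at the origin, so $\dim N_C$ is upper semicontinuous on $C$. The diffeomorphism transfers this property to $T_C(x)$ near the origin, and by scaling it holds on all of $T_C(x)$. In the same way, each tangent cone of $T_C(x)$ is linearly isomorphic to some $T_C(x')$, and so has the property too. By Lemma 3.5, $K$ is symmetric. This proves (c).

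If $C$ is a pointed cone satisfying (c), its tangent cone at the origin shows that it is symmetric. Conversely, a symmetric cone $C$ is the cone of squares in a Euclidean Jordan algebra [6]. Each of its points is carried by an automorphism to an idempotent $c$, with Peirce spaces $V_1,V_{1/2},V_0$. Let $L(a)$ denote multiplication by $a$. The map

$$(a,w)\mapsto\exp(L(a))(c+w),\qquad a\in V_1\oplus V_{1/2},\quad w\in V_0,$$

is a local diffeomorphism at the origin. Its value lies in $C$ exactly when $w$ lies in the symmetric cone of $V_0$. Hence (c) holds. ∎

## Appendix.

We prove here the two lemmas that were deferred.

**PROOF OF LEMMA 2.2:**

Take $x=0$. After a linear change and multiplication by a unit, $w(s,t)$ is a Weierstrass polynomial of degree $\nu$ in $t$. Let $g$ be smooth and vanish on $G$ near $0$, and suppose that $w$ does not divide $g$. The resultant of $w$ and the remainder of $g$ modulo $w$ is a nonzero series $R(s)$ in the ideal $(w,g)$.

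Represent the series involved by smooth functions, using Borel's theorem. Then $R(s)=O(|(s,t)|^r)$ on $G$ for every $r$. On the zero set of $w$ we have $|t|=O(|s|^{1/\nu})$. So $R(s)=O(|s|^r)$, for every $r$, on the projection $G'$ of the part of $G$ near $0$.

The projection is finite-to-one on this part of $G$, so the interior of the semialgebraic set $G'\subset\mathbb R^{N-1}$ accumulates at $0$. By curve selection and the Łojasiewicz inequality, there are an analytic arc $\gamma$ with $\gamma(0)=0$ and an integer $\ell\ge1$ such that $\gamma(\sigma)+\sigma^\ell z\in G'$ for $|z|\le1$ and small $\sigma>0$. Hence $R(\gamma(\sigma)+\sigma^\ell z)$ is the zero series in $\sigma$ for all such $z$. Differentiating with respect to $z$ gives $(\partial^\alpha R)\circ\gamma=0$ as a formal series, for every $\alpha$. Setting $\sigma=0$ shows that the series $R$ is zero, a contradiction. ∎

**PROOF OF LEMMA 3.5:**

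We use Ishi's matrix realization ([10]; see also [7, §3]). Up to linear isomorphism, $K$ consists of the positive semidefinite matrices in a space of symmetric block matrices. The diagonal blocks are arbitrary multiples of the identity, and the block $(l,k)$, for $k<l$, ranges over a linear space $V_{lk}$. For $j<k<l$ these spaces satisfy

$$V_{lk}V_{kj}\subset V_{lj},\qquad V_{lj}V_{kj}^T\subset V_{lk},$$

and $AA^T$ is a multiple of the identity for each $A\in V_{lk}$. If $L$ is block lower triangular with identity diagonal and $L_{lk}\in V_{lk}$, then $S\mapsto LSL^T$ is an automorphism of $K$. We also use Vinberg's criterion [20]: if all the $V_{lk}$ have the same positive dimension, then $K$ is symmetric.

Let $E_k$ have the identity as its $k$th diagonal block and zeros elsewhere. For an index set $J$, the tangent cone of $K$ at $\sum_{k\notin J}E_k$ is defined by positive semidefiniteness of the principal submatrix indexed by $J$. It is thus the product of a linear space and the cone $K_J$ formed from those blocks. By hypothesis, the dimension $\delta$ of the normal cone is upper semicontinuous on $K_J$.

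Take any three indices, and rename them $1<2<3$. Put $a=\dim V_{21}$, $b=\dim V_{32}$ and $c=\dim V_{31}$. In $K_{\{1,2,3\}}$ we have

$$\delta(E_1)=2+b,\qquad\delta(E_2)=2+c,\qquad\delta(E_3)=2+a,$$

while $\delta=1$ at combinations of $E_2$ and $E_3$ with both coefficients positive. We make three observations.

i) *If $a,b>0$ then $c\ge\max(a,b)$.* For nonzero $A\in V_{32}$ and $A'\in V_{21}$, the matrix $(AA')(AA')^T$ is a positive multiple of the identity. So the product $AA'\in V_{31}$ is never zero.

ii) *If $b>0$ then $c\le a$.* Take $0\ne A\in V_{32}$, and let $L$ have the single off-diagonal block $\tau A$. As $\tau\to\infty$, the matrix $\tau^{-2}LE_2L^T$ tends to a positive multiple of $E_3$. Hence $\delta(E_2)\le\delta(E_3)$.

iii) *If $a,c>0$ then $b\ge\max(a,c)$.* Take nonzero $A\in V_{31}$ and $A'\in V_{21}$, and let $L$ have the off-diagonal blocks $\tau A$ and $\tau A'$. If $AA'^T=0$, then $\tau^{-2}LE_1L^T$ tends to a combination of $E_2$ and $E_3$ with positive coefficients. This would give $2+b\le1$. So the product $AA'^T\in V_{32}$ is never zero.

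By these observations, if two of $a,b,c$ are positive then all three are, and in that case $a\ge c\ge b\ge a$. The indices therefore split into classes, with zero blocks between different classes and with spaces of one positive dimension within each class. By Vinberg's criterion $K$ is a product of symmetric cones, and so it is symmetric. ∎
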